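\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\lmin}{\lambda_{\min}}

\title{Gauss-Newton on ReLU networks:\\ why small steps can stall, and how to repair them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the small-step behavior of the Gauss-Newton (GN) method on over-parameterized one-hidden layer ReLU networks. For smooth activations, the GN flow converges at a rate independent of conditioning unless it blows up. We show that this principle fails for ReLU, because neurons that oscillate across a kink act as a damping term that does not vanish with the step size. On six points in the plane, GN with small Gaussian initial weights and small square-summable steps never fits the data, even at infinite width, although the weights stay bounded and the tangent kernel stays uniformly well conditioned. On the same data, the GN flow converges for every SiLU approximation of ReLU. We then show that taking full steps towards a slowly moving target removes the obstruction. For almost all labels, this variant converges globally on finite ReLU networks, from a zero linear layer and hidden weights of any scale, at the rate of the smooth theory.
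\end{abstract}

\section{Introduction}
Gauss-Newton (GN) methods promise convergence rates that do not depend on conditioning. For over-parameterized networks the reason is simple. Each step solves a linearized interpolation problem, so in continuous time the residual obeys $\dot r=-r$ as long as the Neural Tangent Kernel (NTK) matrix is invertible. Arbel, Menegaux and Wolinski \cite{AMW} make this precise for one-hidden layer networks in the mean-field scaling. They prove that the GN flow converges linearly unless it blows up, and that it does not blow up when the initial linear layer is almost optimal. In their experiments, GN learns its best features with small initial weights and small steps.

These theorems need a twice differentiable activation, whereas the main experiments use ReLU. The gap looks harmless. The rate is the same for every smoothing of ReLU, and a tight smoothing reproduces the ReLU experiments \cite{AMW}. For gradient descent, the usual energy identity is known to survive in the presence of kinks \cite{DDKL,BP}.

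We ask whether the gap is harmless for GN. \emph{Does small-step GN on a ReLU network follow the GN flow? Does it at least converge when nothing blows up?} Both answers are negative, and the failure occurs in the regime that \cite{AMW} finds best for feature learning.

\medskip
\noindent{\bf Contributions.}
\begin{enumerate}
\item We describe the small-step limits of GN for arbitrary data. They are Levenberg-Marquardt flows, with a damping matrix produced by the kinks (Proposition~\ref{prop:limit}).
\item Our main result is that this damping can stop training (Proposition~\ref{prop:stall}). On an explicit dataset, the loss stays above $0.076$ forever for small square-summable steps, and for at least $c/h^2$ iterations for a small constant step $h$. The NTK matrix remains well conditioned throughout. The constant-step failure persists at finite random width and on an open set of datasets (Proposition~\ref{prop:robust}). Yet the loss of every SiLU flow on this dataset decays exactly as $e^{-2t}$ (Proposition~\ref{prop:silu}).
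\item We prove that local convergence survives, even with neurons on kinks (Proposition~\ref{prop:local}). We also recover global convergence for ReLU, at the smooth rate and for almost all labels, by changing only the right-hand side of the linear system (Proposition~\ref{prop:track}).
\end{enumerate}

\section{Related work}
\paragraph{Convergence of Gauss-Newton methods.}
Zhang, Martens and Grosse \cite{ZMG} prove linear convergence for ReLU networks in the kernel regime, where few activation patterns change. The over-parameterized analyses in \cite{Cai,Cayci} also stay close to initialization. Further from it, \cite{AMW,Chen} obtain a uniform rate for differentiable models under a no-blow-up or full-rank hypothesis. We show that for ReLU no hypothesis of this kind on the NTK matrix is sufficient. Our positive results adapt classical ideas to kinks and non-isolated solutions: the Taylor estimate behind semismooth Newton methods \cite{QS}, Polyak's distance argument \cite{Polyak}, numerical continuation \cite{AG}, and the use of Sard's theorem in homotopy methods \cite{Smale,CMY}.

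\paragraph{Training dynamics at kinks.}
Motion along a discontinuity of a vector field is described by Filippov's theory \cite{Filippov}. For gradient descent, \cite{LZY} shows that the small-step and smoothing limits can disagree on the derivative of the training map. Here they disagree on the loss itself. Closest to our counterexample is the work of Boursier and Flammarion \cite{BF}, which builds on the early alignment phenomenon of \cite{MBG}. They show that gradient flow from small weights can reach a spurious stationary point on three data points at every width, for initializations that freeze the signs of the output weights. We borrow the idea that alignment destroys feature diversity. The argument has to be different for GN, whose flow moves the outputs straight to the labels and cannot be trapped without blowing up. Moreover, our output weights start at zero and are free to change sign.

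\section{Setup and preliminaries}
\subsection{Regression using one-hidden layer networks}
Given data $(x_n,y_n)_{1\le n\le N}$ in $\R^d\times\R$, we consider
\[
f_w(x)=\E[v\,\gamma(u\cdot x)],\qquad F(w)=(f_w(x_n))_{n\le N},\qquad \Loss(w)=\frac1{2N}|y-F(w)|^2 .
\]
Here $w=(v,u)$, and $\E$ is the average over neurons. It is a mean over $M$ units at finite width and an integral in the mean-field limit. Parameters carry the norm $\|w\|^2=\E[v^2+|u|^2]$. Unless stated otherwise, $\gamma$ is the ReLU. Its smooth approximations are $\mathrm{SiLU}_\beta(z)=z/(1+e^{-\beta z})$.

Let $J$ be the Jacobian of $F$. With $g_\lambda(u)=\sum_n\lambda_n\gamma(u\cdot x_n)$, its adjoint is $J^\top\lambda=(g_\lambda(u),v\nabla g_\lambda(u))$. The NTK matrix is $A=JJ^\top$. The Gram matrix $G(u)\preceq A$ is defined by $\lambda^\top G(u)\lambda=\E[g_\lambda(u)^2]$. As in \cite{AMW}, the network is \emph{over-parameterized} if $G(u_0)$ is invertible.

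\medskip
\noindent{\bf Kinks.} We call $\{u:u\cdot x_n=0\}$ the \emph{kink} of $x_n$, and $\gamma'(u\cdot x_n)$ a \emph{gate}. On a kink, the gate may take any value in $[0,1]$ unless we specify it. At finite width, set
\[
Z(w)=\{(i,n):u_i\cdot x_n=0\},\qquad E_Z=\{(v,u):u_i\cdot x_n=0\ \text{for all }(i,n)\in Z\}.
\]
Let $\Pi_w$ be the orthogonal projector onto $E_{Z(w)}$. The \emph{tangential Jacobian} $\bar J_w=J\Pi_w$ does not depend on the choice of gates.

\subsection{Gauss-Newton dynamics}
With step sizes $h_k>0$, the GN iteration is
\begin{equation}\label{eq:gn}
w_{k+1}=w_k+h_kJ_k^\top(A_k+\varepsilon_kI)^{-1}\big(y-F(w_k)\big),\qquad 0\le\varepsilon_k\le\lmin(A_k).
\end{equation}
We write $t_k=\sum_{j<k}h_j$. Up to a constant factor in the step size, \eqref{eq:gn} includes the method of \cite{AMW} with $H=I$ and damping $\alpha\lmin(A_k)$ for $\alpha\in[0,1]$. For a smooth activation, the undamped \emph{GN flow} is $\dot w=J^\dagger(y-F(w))$, where $J^\dagger=J^\top A^{-1}$. As long as it exists, it satisfies
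\begin{equation}\label{eq:rate}
\Loss(w_t)=e^{-2t}\Loss(w_0).
\end{equation}

\section{Convergence analysis}
\subsection{The small-step limit}
When a pre-activation changes sign from $z$ to $z'$, the linearization of ReLU errs by $|z'|$. This error is of first order in the step size. A neuron that is attracted to a kink from both sides keeps crossing it, so the errors can accumulate.

\begin{prop}\label{prop:limit}
Consider a finite ReLU network trained by \eqref{eq:gn} with $\varepsilon_k=0$ and constant steps $h\to0$. Assume that, for $t_k\le T$, the iterates and the matrices $A_k^{-1}$ are bounded uniformly in $h$. Then every uniform limit of the interpolated iterates satisfies, for almost every $t\le T$,
\[
\dot w=\bar J_w^\top\big(\bar J_w\bar J_w^\top+D_t\big)^{-1}\big(y-F(w)\big).
\]
Here $D_t\succeq0$, and $D_t=0$ when no neuron lies on a kink.
\end{prop}

Proposition~\ref{prop:limit} is proved in Appendix~\ref{app:limit}. The matrix $D_t$ accounts for directions that the linear system counts on, but in which the neurons cannot move.

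\medskip
\noindent{\bf Comparison with gradient flow.} A gradient flow that slides along kinks is still the gradient flow of the restricted loss. The GN flow of the restricted model would have $D_t=0$. The next result shows that the limit of GN can be very different from it.

\subsection{Failure of convergence without blow-up}\label{sec:stall}
The \emph{six-point dataset} consists of two equilateral triangles on the unit circle of $\R^2$:
\[
X_1:\ \text{angles }0^\circ,120^\circ,240^\circ,\ \text{label }2;\qquad
X_2:\ \text{angles }30^\circ,150^\circ,270^\circ,\ \text{label }1 .
\]
No two inputs are parallel. Their kinks cut the plane into twelve \emph{chambers} of angle $30^\circ$, and the reflections in the kinks generate a group $\mathcal D$ of order $12$.

An initialization $v_0=0$, $u_0=\tau\xi$ is \emph{symmetric} if the law of $\xi$ is $\mathcal D$-invariant, gives no mass to the kinks, and makes $G(u_0)$ invertible. The main example is the infinite-width network with standard Gaussian $\xi$, which is the initialization used in the experiments of \cite{AMW}. Another is a network of width $24$, formed by the orbits of two non-parallel vectors inside one chamber. For symmetric initializations, a neuron that lands exactly on a kink keeps its previous gate. In the Gaussian case this almost surely never happens (Appendix~\ref{app:robust}).

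\begin{prop}\label{prop:stall}
Consider \eqref{eq:gn} on the six-point dataset with a symmetric initialization. There are $c,C>0$, depending only on the law of $\xi$, such that the following holds whenever $0<\tau\le c$ and $\sup_jh_j\le c\tau^2$. For every $k$ with $\sum_{j<k}h_j^2\le c$, the iterate $w_k$ is well defined and
\[
\Loss(w_k)\ge\frac{(\sqrt3-1)^2}{7}>0.076 .
\]
Moreover, with $a_k=\min(\tau^2+t_k,1)$, we have $\|w_k\|^2\le Ca_k$ and $c\,a_kI\preceq A_k\preceq Ca_kI$.
\end{prop}

For example, with $h_k=c\tau^2/(k+1)$ the time $t_k$ tends to infinity, the weights and $A_k^{-1}$ stay bounded, and the data are never fitted. With a constant step, the stall lasts at least $c/h^2$ iterations, after which \eqref{eq:rate} would predict a loss of order $e^{-2c/h}$. Every limit as $h\to0$ therefore stalls forever, and \cite[Proposition 1]{AMW} does not extend to ReLU. By contrast, a single undamped step of size $1$ interpolates the data.

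The proof, in Appendix~\ref{app:stall}, folds the plane onto one chamber. The network becomes a linear network whose neurons are reflected at two walls, and the NTK matrix does not see these reflections. While the outputs are still small, every output weight becomes positive and every neuron reaches the same wall. From then on, GN tries to fit the remaining residual by pushing the neurons through this wall.

At a fixed step size, the failure does not need exact symmetry, infinite width or an exact kink.

\begin{prop}\label{prop:robust}
Let $c$ be the constant of Proposition~\ref{prop:stall} for Gaussian $\xi$. Fix $\tau\le c$, a constant step $h\le c\tau^2$, a damping $\varepsilon_k=\alpha\lmin(A_k)$ with $\alpha\in[0,1]$, and $p<1$. There are $M_0$, $\beta_0$ and a neighborhood of the six-point dataset with the following property. Take any dataset in this neighborhood, any width $M\ge M_0$, and the activation ReLU or $\mathrm{SiLU}_\beta$ with $\beta\ge\beta_0$. If $v_0=0$ and the hidden weights are i.i.d.\ $\mathcal N(0,\tau^2I)$, then with probability at least $p$ we have $\Loss(w_k)\ge0.07$ for all $k\le c/h^2$.
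\end{prop}

Passing to continuous time before sharpening the activation gives the opposite outcome.

\begin{prop}\label{prop:silu}
For all $\beta,\tau>0$, the GN flow of the infinite-width $\mathrm{SiLU}_\beta$ network on the six-point dataset, started from $v_0=0$ and $u_0\sim\mathcal N(0,\tau^2I)$, exists at all times and satisfies \eqref{eq:rate}.
\end{prop}

The proofs are in Appendices~\ref{app:robust} and~\ref{app:silu}.

\medskip
\noindent{\bf Remark 1.} These results agree with the observation in \cite{AMW} that ReLU and $\mathrm{SiLU}_{10^6}$ behave alike. At a fixed step size the two iterations can be close to each other while both are far from the flow.

\subsection{Convergence for an almost-optimal initial linear layer}
The failure above is global. Near an interpolating network with diverse features, GN converges linearly for every step size up to $1$, wherever the neurons lie relative to the kinks.

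\begin{prop}\label{prop:local}
Consider a finite ReLU network and a compact set $K$ of parameters on which $G$ is invertible. There are $\rho_0,c,C>0$ such that, if $w_0\in K$ and $|y-F(w_0)|\le\rho_0$, then undamped GN with any constant step $h\in(0,1]$ converges, and $\Loss(w_k)\le Ce^{-chk}\Loss(w_0)$.
\end{prop}

This is a discrete-time ReLU counterpart of \cite[Proposition 3]{AMW}, although our rate depends on $K$. The proof, in Appendix~\ref{app:local}, does not use the loss as a Lyapunov function. It uses the distance to an interpolating network that lies on all nearby kinks at once.

\subsection{Global convergence with a moving target}
Iteration \eqref{eq:gn} corrects past linearization errors at rate $h$, which is also the rate at which the kinks create them. This suggests correcting them in full. For $v_0=0$, consider
\begin{equation}\label{eq:track}
w_{k+1}=w_k+J_k^\dagger\big(s_{k+1}y-F(w_k)\big),\qquad s_k=1-(1-h)^k .
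\end{equation}
A step of \eqref{eq:track} costs the same as an undamped GN step of size $h$, and the two coincide whenever $F(w_k)=s_ky$.

\begin{prop}\label{prop:track}
Fix any inputs and a finite width. There is a Lebesgue-null set of label vectors outside which the following holds. For every $w_0=(0,u_0)$ with $G(u_0)$ invertible, there are $h_0,C>0$ such that, for $h\le h_0$, iteration \eqref{eq:track} on the ReLU network is well defined, converges, and satisfies
\[
|F(w_k)-s_ky|\le Ch(1-h)^k\qquad\text{for all }k .
\]
In particular, $\Loss(w_k)=(1+O(h))(1-h)^{2k}\Loss(w_0)$ uniformly in $k$. The same conclusion holds for the six-point dataset with any finite symmetric initialization.
\end{prop}

Proposition~\ref{prop:track} is proved in Appendix~\ref{app:track}. It assumes neither a nearly optimal linear layer nor the absence of blow-up, and the scale of $u_0$ is arbitrary. On one and the same network of width $24$, for all small $h$, iteration \eqref{eq:gn} stalls while \eqref{eq:track} converges at the smooth rate.

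\medskip
\noindent{\bf Remark 2.} Our constants are not all quantitative. The threshold $h_0$ comes from compactness and depends on the network and the data. In Proposition~\ref{prop:robust}, the width and the neighborhood depend on $h$. We also do not determine what constant-step GN does after $c/h^2$ iterations.

\section{Conclusion}
For ReLU networks, small steps do not make GN follow the GN flow. The kinks add a damping that can halt training while the NTK matrix stays well conditioned. Moving the target slowly, instead of shortening the step, restores the behavior predicted by the smooth theory. It remains open how large the damping is on high-dimensional random data, and how it affects the features that GN learns.

\appendix
\section{Proofs}
{\bf Notations.} The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. When the step index is omitted, a superscript $+$ denotes the next iterate.

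\subsection{The small-step limit: proof of Proposition~\ref{prop:limit}}\label{app:limit}
Near a point $w$, only the gates in $Z(w)$ can change, and these do not affect the action of the Jacobian on $E_{Z(w)}$. Hence, for every choice of gates at $w'$,
\begin{equation}\label{eq:tangent}
J_{w'}\Pi_w=\bar J_w+O(\|w'-w\|)\qquad\text{as }w'\to w .
\end{equation}

\begin{lem}\label{lem:limit}
Let $w^h$ be piecewise linear curves with vanishing mesh that converge uniformly to $w$ on a compact interval. Suppose that the slope of each piece is $J_k^\top\lambda_k$, where $J_k$ is a Jacobian at its left endpoint and the $\lambda_k$ are uniformly bounded. Then, for almost every $t$,
\[
\dot w=\bar J_w^\top\lambda,\qquad \tfrac{d}{dt}F(w)=\bar J_w\dot w ,
\]
where $\lambda$ is a limit of averages of the $\lambda_k$ over intervals shrinking to $t$.
\end{lem}
\begin{proof}
The curve $w$ is Lipschitz. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so $\dot w\in E_{Z(w)}$ for almost every $t$. The second identity follows, since $F$ is locally Lipschitz and is smooth along this subspace near $w$. For the first, apply $\Pi_{w(t)}$ to $(w^h(t+\delta)-w^h(t))/\delta$ and use \eqref{eq:tangent}. Then let $h\to0$ and $\delta\to0$, in this order and along subsequences.
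\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Lemma~\ref{lem:limit} gives $\dot w=\bar J_w^\top H(y-F(w))$, where $H$ is a limit of averages of the matrices $A_k^{-1}$. It is positive definite because the $A_k$ are bounded. Each $J_k^\top A_k^{-1}J_k$ is an orthogonal projector, so \eqref{eq:tangent} yields $\bar J_w^\top H\bar J_w\preceq I$. This is equivalent to $D_t:=H^{-1}-\bar J_w\bar J_w^\top\succeq0$. If $Z(w)$ is empty, then $H=(\bar J_w\bar J_w^\top)^{-1}$ by continuity.
\end{proof}

\subsection{Failure of convergence: proof of Proposition~\ref{prop:stall}}\label{app:stall}
{\bf Folding.} Let $\mathcal C$ be the closed chamber spanned by $e_1=(1,0)$ and $e_2=(\sqrt3/2,1/2)$. Let $\pi:\R^2\to\mathcal C$ send a vector to the point of its $\mathcal D$-orbit that lies in $\mathcal C$. This map is $1$-Lipschitz and preserves norms. The gates of a neuron determine a chamber containing it. We call a state symmetric if the joint law of $v$, $u$ and this chamber is $\mathcal D$-invariant. Set
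\[
U=\E|u|^2,\quad V=\E v^2,\quad \theta=\E[v\,\pi(u)],\quad \Sigma=\E[\pi(u)\pi(u)^\top],\quad B=\Sigma+VI .
\]
For $R\in\mathcal D$, write $g_\lambda(Ru)=q_R\cdot u$ on $\mathcal C$. The gradient of $g_\lambda$ jumps by $\lambda_nx_n$ across the kink of $x_n$, so $\sum_R|q_R|^2\asymp|\lambda|^2$. In a symmetric state,
\begin{equation}\label{eq:compare}
\lambda^\top G\lambda=\frac1{12}\sum_Rq_R^\top\Sigma q_R,\qquad \lambda^\top A\lambda=\frac1{12}\sum_Rq_R^\top Bq_R .
\end{equation}
Thus bounds on the eigenvalues of $B$ give the same bounds for $A$, up to absolute constants. Likewise, $G$ is invertible if $\Sigma$ is.

The rotation by $120^\circ$ permutes each triangle cyclically. In a symmetric state, this permutation fixes $y-F(w)$ and commutes with $A$. Hence $\lambda=(A+\varepsilon I)^{-1}(y-F(w))$ takes a single value $\ell_j$ on $X_j$. Each triangle sums to zero, so $g_\lambda(u)=\frac12\sum_n\lambda_n|u\cdot x_n|$. This function is $\mathcal D$-invariant, since $\mathcal D$ maps $X_j$ to $\pm X_j$. The next state is therefore symmetric too.

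Only the inputs $e_1$ and $e_2$ are active in $\mathcal C$, so for such $\lambda$ every $q_R$ equals $q=\ell_1e_1+\ell_2e_2$. In particular, $\Sigma$ is invertible if $G$ is. We also have
\[
|\lambda|^2=3q^\top Sq,\qquad S=\begin{pmatrix}1&-\sqrt3\\-\sqrt3&7\end{pmatrix},\qquad f_w=\tfrac13\,\theta\cdot e_j\ \text{ on }X_j .
\]
Put $\mu=\sqrt3-1$ and $r^\circ=(1,-\mu)$. Then $r^\circ\cdot e_1=1$, $r^\circ\cdot e_2=1/2$ and $|r^\circ|<5/4$. Testing the linear system against vectors that are constant on each triangle gives $(B+3\varepsilon S)q=6r^\circ-\theta$.

Set $\nu=\tau^2/6$. For the rest of this subsection, we write $u$ for $\pi(u)$, divide the weights by $\tau$, divide $h_k$ and $t_k$ by $\nu$, and multiply $q$ by $\nu$. The iteration becomes
\begin{equation}\label{eq:fold}
v^+=v+h\,q\cdot u,\qquad u^+=\pi(u+hvq),\qquad (B+\eta S)q=r:=r^\circ-\nu\theta ,
\end{equation}
where $\eta\ge0$ and $\eta S\preceq B$. The initial state no longer depends on $\tau$. We write $\bar h=\sup_kh_k$. The hypotheses allow us to take $\nu$ and $\bar h$ as small as we wish. Constants depend only on the law of $\xi$, and the subscripts $1,2$ on $u,q,r,\theta,B$ denote Cartesian coordinates.

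\medskip
\noindent{\bf Elementary bounds.} The matrix $\Sigma$ maps $\mathcal C$ into itself, so it has a top eigenvector in $\mathcal C$. Hence $B$ has a bottom eigenvector $z=(-\sin\varphi,\cos\varphi)$ with $0\le\varphi\le30^\circ$, and
\[
z^\top Sz=7+2\sqrt3\sin\varphi\,(\cos\varphi-\sqrt3\sin\varphi)\ge7 .
\]
It follows that $7\eta\le\lmin(B)$. We also have $V\le\lmin(B)$ and $(q\cdot\theta)^2\le Vq^\top\Sigma q\le V\,q\cdot r$. Therefore
\begin{equation}\label{eq:basic}
|q|\le\frac{|r|}{\lmin(B)},\qquad V|q|\le|r|,\qquad \eta|q|\le\frac{|r|}7,\qquad |q\cdot\theta|\le|r| .
\end{equation}
For a neuron with $|v|<|u|$ and direction $\omega=u/|u|$, expanding $|u+hvq|$ gives
\begin{equation}\label{eq:cone}
|u^+|\pm v^+=(1\pm h\,q\cdot\omega)(|u|\pm v)+\zeta,\qquad 0\le\zeta\le h^2|q|^2|u| .
\end{equation}
In particular, the inequality $|v|<|u|$ is preserved when $h|q|<1$.

In the next two lemmas, $o(1)$ denotes a quantity that tends to $0$ with $(\nu,\bar h)$ for fixed $T$, uniformly over the neurons and over the steps with $t_k\le T$.

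\begin{lem}[Growth]\label{lem:growth}
There are $c_1,C_1>0$ such that, for every $T$ and all sufficiently small $\nu,\bar h$, the iterates with $t_k\le T$ satisfy
\[
c_1(1+t_k)I\preceq B\preceq C_1(1+t_k)I,\qquad U-V=U_0+o(1),\qquad |v|<|u| .
\]
\end{lem}
\begin{proof}
We use induction. Suppose that the bounds on $B$ hold before step $k$, with constants to be fixed below. At those steps, $r=r^\circ+o(1)$, $|r|\le5/4$ and $h|q|=o(1)$. Thus $|v|<|u|$, and each step involves at most one reflection. We have
\[
U^+-U=2h\,q\cdot\theta+h^2V|q|^2,\qquad V^+-V=2h\,q\cdot\theta+h^2q^\top\Sigma q .
\]
By \eqref{eq:basic}, at step $k$ this gives $V\le U\le U_0+3t_k$ and $U-V=U_0+o(1)$. This fixes $C_1$.

Let $b=e_1+e_2$. The inward unit normal of either wall has inner product $1/2$ with $b$. A reflection therefore changes $b\cdot u$ by at most $h|v||q|$. Without reflections, the increment of $\theta$ would be $hBq+h^2(q\cdot\theta)q$. Now $Bq=r-\eta Sq$, $b\cdot r^\circ=3/2$, and $Sb=(1,2-\sqrt3)$ has norm less than $1.05$. By \eqref{eq:basic},
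\[
\frac{b\cdot(\theta^+-\theta)}h\ge\frac32-1.05\,\eta|q|-V|q|-o(1)\ge\frac32-1.15\cdot\frac54-o(1)\ge\frac1{20}.
\]
Hence $2\sqrt{UV}\ge b\cdot\theta\ge t_k/20$, and
\begin{equation}\label{eq:V}
\lmin(B)\ge V\ge\frac{t_k^2}{1600(U_0+3t_k)} .
\end{equation}
For short times, let $a=\lmin(\Sigma_0)>0$. As long as $\Sigma\succeq(a/2)I$, we have $|q|\le5/(2a)$, and each neuron stays within $(e^{5t_k/(2a)}-1)|u_0|$ of its initial position. So $\Sigma\succeq(a/2)I$ up to a positive time that depends only on the law of $\xi$. Together with \eqref{eq:V}, this fixes $c_1$ independently of $T$ and closes the induction.
\end{proof}

For each neuron, set $P=u_1+v$, $Q=u_1-v$ and $\sigma=u_2/u_1$.

\begin{lem}[Collapse]\label{lem:collapse}
For every $\delta>0$ there is $T$ such that, for all sufficiently small $\nu,\bar h$, every neuron satisfies $P>0$, $|Q|\le\delta P$ and $\sigma\le\delta$ at the last step $k_0$ with $t_{k_0}\le T$.
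\end{lem}
\begin{proof}
Write $t=t_k$. By Lemma~\ref{lem:growth}, $\Delta=\det(B+\eta S)\asymp(1+t)^2$ and $|q|\le C/(1+t)$. We use Cramer's rule together with $B_{12}\ge0$, $7\eta\le B_{11}\le U+V$ and $\sqrt3-\mu=1$:
\begin{align*}
\Delta q_1&=B_{22}+\mu B_{12}+(4+\sqrt3)\eta+o(1)\ \ge\ V-o(1),\\
\Delta q_2&=-B_{12}-\mu B_{11}+\eta+o(1)\ \le\ -V/2+o(1),\\
2\Delta\,q\cdot e_2&=\sqrt3B_{22}-\mu B_{11}+(2-\sqrt3)B_{12}+4(1+\sqrt3)\eta+o(1)\ \ge\ V-\mu U-o(1).
\end{align*}
We have $V-\mu U=(1-\mu)V-\mu U_0+o(1)$ and $\mu<1$. By \eqref{eq:V}, there is $T_0$, independent of $T$, such that for $T_0\le t\le T$,
\begin{equation}\label{eq:signs}
q\cdot\omega\ge c/t\quad\text{for every unit }\omega\in\mathcal C,\qquad q_2\le-c/t .
\end{equation}

The ratio $\kappa=(|u|-v)/(|u|+v)$ is positive and starts at $1$. By \eqref{eq:cone},
\[
\kappa^+\le(1-2h\,q\cdot\omega)\kappa+Ch^2(1+\kappa).
\]
Thus $\kappa\le C$ up to time $T_0$, and $\kappa\le Ct^{-c}+o(1)$ afterwards. In particular, all neurons satisfy $v\ge|u|/2$ after some time $T_1\ge T_0$ that is independent of $T$.

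After $T_1$ we have $v>0$ and $q_1>0>q_2$, so only the wall $u_2=0$ can be crossed. Hence
\begin{equation}\label{eq:slope}
\sigma^+=\frac{|\sigma+hq_2v/u_1|}{1+hq_1v/u_1}.
\end{equation}
By \eqref{eq:signs}, $\sigma^+\le\max(\sigma-ch/t,\,C\bar h)$. Since $\int^\infty dt/t$ diverges, we get $\sigma\le C\bar h$ at step $k_0$ when $T$ is large. Both $\kappa$ and $\sigma$ can thus be made arbitrarily small, and then so is $|Q|/P$.
\end{proof}

It remains to show that the neurons stay in this configuration. Set $m_k=\min(1+t_k,1/\nu)$ and $d_k=h_k/m_k$.

\begin{lem}[Trapping]\label{lem:trap}
Fix a sufficiently small $\delta>0$, let $k_0$ be given by Lemma~\ref{lem:collapse}, and let $\nu,\bar h$ be sufficiently small. At every step $k\ge k_0$ with $\sum_{j<k}d_j^2\le\delta^2$,
\begin{equation}\label{eq:hyp}
P>0,\quad |Q|\le P/3,\quad \sigma\le\sqrt\delta\quad\text{for all neurons},\qquad \theta_1\asymp m_k,\qquad \nu\theta_1\le3/2 .
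\end{equation}
\end{lem}
\begin{proof}
No constant in this proof depends on $\delta$ or $T$. The first three conditions in \eqref{eq:hyp} imply $v/u_1\in[1/2,2]$. They also make $U$, $V$, $\theta_1$, $\E P^2$ and the eigenvalues of $B$ comparable, with absolute constants. By Lemmas~\ref{lem:growth} and~\ref{lem:collapse}, \eqref{eq:hyp} holds at $k_0$.

Assume that it holds from $k_0$ to $k$, and that $\sum_{j\le k}d_j^2\le\delta^2$. At each of these steps $j$, we have $|r_1|\le1$ and $-\mu-2\sqrt\delta\le r_2\le-\mu$. Hence $|r|\le5/4$ and $h|q|\le Cd_j\le C\bar h$. No neuron can reach the wall through $e_2$. So $u_1^+=u_1+hvq_1$, and \eqref{eq:slope} holds.

\smallskip
\noindent{\bf Controlling $\theta_1$.} From \eqref{eq:fold},
\[
\theta_1^+=\theta_1+h(1-\nu\theta_1+e),\qquad e=-\eta(q_1-\sqrt3q_2)+hq_1\,q\cdot\theta .
\]
By \eqref{eq:basic}, $|e|\le5/14+C\bar h\le1/2$. With $\varpi=\prod_{j=k_0}^k(1-\nu h_j)$, it follows that
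\[
\nu\theta_{1,k+1}=\varpi\,\nu\theta_{1,k_0}+(1-\varpi)z\qquad\text{for some }z\in[1/2,3/2].
\]
Since $1-\varpi\asymp\min(\nu(t_{k+1}-t_{k_0}),1)$, the last two conditions in \eqref{eq:hyp} hold at $k+1$, with constants that depend only on those at $k_0$.

\smallskip
\noindent{\bf Controlling $\sigma$.} We have $0\le B_{12}\le\sqrt\delta B_{11}$ and $7\eta\le B_{11}$. With $\Delta=\det(B+\eta S)$, Cramer's rule gives
\[
\Delta q_2=-B_{12}r_1+B_{11}r_2+\eta(\sqrt3r_1+r_2)\le B_{12}-\mu B_{11}+\eta\le-B_{11}/2 .
\]
Thus $hq_2\le-cd_j$. Squaring \eqref{eq:slope} yields
\[
\sigma_{j+1}^2\le\sigma_j^2-cd_j\sigma_j+Cd_j\sigma_j^2+Cd_j^2 .
\]
Since $\sigma_j\le\sqrt\delta$, the negative term absorbs the one that follows it. Summing over $j$, we obtain
\begin{equation}\label{eq:sum}
\sigma_{k+1}^2+\sum_{j=k_0}^kd_j\sigma_j\le C\delta^2 .
\end{equation}
In particular, $\sigma_{k+1}\le\sqrt\delta$.

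\smallskip
\noindent{\bf Controlling $P$ and $Q$.} The updates are
\[
P^+=(1+hq_1)P+hq_2u_2,\qquad Q^+=(1-hq_1)Q-hq_2u_2,\qquad |hq_2u_2|\le Cd_j\sigma_jP .
\]
Let $\Gamma_j=\prod_{i=k_0}^{j-1}(1+h_iq_{1,i})$, which is the same for all neurons. By \eqref{eq:sum}, $P_j\asymp\Gamma_jP_{k_0}>0$ for $j\le k+1$. For $j\le k$, averaging the squares gives $\Gamma_j^2\asymp m_j/m_{k_0}$. The sequence $m_j$ is non-decreasing and $\Gamma_{k+1}\ge\Gamma_k/2$, so $\Gamma_j\le C\Gamma_{k+1}$ for $k_0\le j\le k$. Since $0<(1+hq_1)(1-hq_1)\le1$, we also have
\[
\Gamma_{j+1}|Q_{j+1}|\le\Gamma_j|Q_j|+Cd_j\sigma_j\Gamma_j^2P_{k_0}.
\]
Sum over $j$ and divide by $\Gamma_{k+1}P_{k+1}\asymp\Gamma_{k+1}^2P_{k_0}$. By \eqref{eq:sum}, this gives $|Q_{k+1}|/P_{k+1}\le C\delta\le1/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Fix $\delta$ as in Lemma~\ref{lem:trap}, and then $T$ as in Lemma~\ref{lem:collapse}. For $\bar h\le1$,
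\[
\sum_{j<k}d_j^2\le\sum_{j<k}\frac{h_j^2}{(1+t_j)^2}+\sum_{j<k}(\nu h_j)^2\le2\bar h+\sum_{j<k}(\nu h_j)^2 .
\]
The numbers $\nu h_j$ are the original step sizes. All three lemmas therefore apply when the constant $c$ in the statement is small enough. They show that $U+V$ and the eigenvalues of $B$ are of order $m_k$. Since $\tau^2m_k\asymp a_k$, the bounds on $w_k$ and $A_k$ follow from \eqref{eq:compare}.

For $k\le k_0$, the outputs are $o(1)$ and the loss is $5/4-o(1)$. For $k\ge k_0$, all output weights are positive. Since $u\cdot e_2\ge\frac{\sqrt3}2u\cdot e_1$ on $\mathcal C$, the outputs $f_1,f_2$ on the two triangles satisfy $f_2\ge\frac{\sqrt3}2f_1$. The squared distance from $(2,1)$ to this half-plane is $\frac47(\sqrt3-1)^2$. We conclude using $\Loss=\frac14[(2-f_1)^2+(1-f_2)^2]$.
\end{proof}

\subsection{Robustness: proof of Proposition~\ref{prop:robust}}\label{app:robust}
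We first check that the Gaussian iterates of Proposition~\ref{prop:stall} give no mass to the kinks. For a given sequence of chambers, $(v_k,u_k)$ is the image of $(0,u_0)$ under a product of linear maps $(v,u)\mapsto(v+hq\cdot u,u+hvq)$ with $h|q|<1$. These maps are invertible, and by \eqref{eq:cone} they preserve the cone $\{|v|<|u|\}$. The image of the plane $\{v=0\}$ therefore does not contain $(1,0)$, so it differs from every plane $\{u\cdot x_n=0\}$. There are finitely many sequences of chambers of length $k$, which proves the claim.

Now take any sequence of problems in which $M\to\infty$, the data tend to the six-point dataset, and $\beta\to\infty$, where $\beta=\infty$ denotes ReLU. Draw all initial weights from one i.i.d.\ sequence. Almost surely, their empirical laws converge weakly and with second moments. On this event, we show by induction that the outputs, the matrices $A_k$ and the multipliers $\lambda_k=(A_k+\varepsilon_kI)^{-1}(y-F(w_k))$ converge to their infinite-width ReLU values.

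Suppose that $\lambda_0,\dots,\lambda_{k-1}$ converge. The activations vanish at $0$ and converge uniformly. Their derivatives are uniformly bounded and converge locally uniformly away from $0$. So the maps $u_0\mapsto(v_k,u_k)$ are bounded by $C|u_0|$. These maps and the gates converge uniformly near every $u_0$ whose limiting trajectory avoids the kinks up to step $k$, and almost every $u_0$ has this property. The extended continuous mapping theorem and uniform integrability give the convergence of $F(w_k)$ and $A_k$. The limit of $A_k$ is invertible, so $\lambda_k$ converges too. As only finitely many steps are involved and $0.07<0.076$, the proposition follows. \qed

\subsection{The smooth flow: proof of Proposition~\ref{prop:silu}}\label{app:silu}
In the time variable $s=1-e^{-t}$, the flow reads $dw/ds=J^\top\lambda$ with $A\lambda=y$, and $F(w)=sy$. We must show that it exists on $[0,1)$.

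\smallskip
\noindent{\bf Local existence.} Given a bounded path $\lambda$, solve $dw/ds=(g_\lambda(u),v\nabla g_\lambda(u))$ for each neuron. Since $\gamma(0)=0$ and $\gamma',\gamma''$ are bounded, Gr\"onwall's inequality gives
\[
|w_s|\le C|u_0|,\qquad |w^\lambda_s-w^{\lambda'}_s|\le Ce^{C|u_0|}\int_0^s|\lambda-\lambda'| .
\]
As $u_0$ is Gaussian, it follows that $|A_s^\lambda-A_s^{\lambda'}|\le C\int_0^s|\lambda-\lambda'|$. Picard iteration gives a unique maximal solution of $\lambda_s=(A^\lambda_s)^{-1}y$. It extends beyond any time up to which $\lambda$ is bounded and at which $A$ is invertible. By uniqueness and rotation invariance, $\lambda$ is constant on each triangle.

\smallskip
\noindent{\bf Invertibility.} The odd part of $\gamma$ is linear and each triangle sums to zero. For a bounded path $\lambda$ that is constant on triangles, the vector field is thus $O(|w|^2)$ near $0$. So $u_0\mapsto u_s$ has derivative $I$ at $0$, and the support of $u_s$ contains an open set. If $G(u_s)\lambda'=0$, the analytic function $g_{\lambda'}$ then vanishes identically. Letting $|u|\to\infty$, so does its ReLU analogue, which forces $\lambda'=0$. Hence $A\succeq G\succ0$, including at $s=0$.

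\smallskip
\noindent{\bf Bounding $v$.} The velocity $dw/ds$ is the least-norm solution of $J\dot w=y$. Another solution is $(v/s,0)$, so $\|dw/ds\|\le\|v\|/s$ and $\|v\|/s$ is non-increasing. Comparing with the best solution that moves only $v$ also gives $\|dw/ds\|^2\le y^\top G(u)^{-1}y$ near $s=0$. Therefore
\begin{equation}\label{eq:apriori}
\|dw/ds\|\le\|v\|/s\le\Lambda:=\big(y^\top G(u_0)^{-1}y\big)^{1/2}.
\end{equation}

\noindent{\bf Bounding $\lambda$.} Let $\phi_j(u)=\frac13\sum_{x\in X_j}\gamma(u\cdot x)=\frac13\sum_{x\in X_j}\chi((u\cdot x)^2)$, where $\chi(a)=\frac12\sqrt a\tanh(\beta\sqrt a/2)$. The expansion $z\tanh z=\sum_{i\ge0}2z^2/(z^2+(i+\frac12)^2\pi^2)$ shows that $\chi$ is concave and increasing. On each triangle, the three numbers $(u\cdot x)^2$ have mean $\bar a=|u|^2/2$ and are at most $2\bar a$. Jensen's inequality and the bound $\chi(a)\ge\min(1,a/\bar a)\chi(\bar a)$ give $\frac23\chi(\bar a)\le\phi_j\le\chi(\bar a)$. Hence $\psi:=\phi_2-\phi_1/2\ge\phi_1/6\ge0$.

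Write $g_\lambda=a\phi_1+b\psi$, so that $|a|+|b|\asymp|\lambda|$. Since $F(w)=sy$, we have $\E[v\phi_1]=2s$ and $\E[v\psi]=0$. By Cauchy-Schwarz and \eqref{eq:apriori}, $\|\phi_1\|\ge2/\Lambda$ and $\|g_\lambda\|\ge2|a|/\Lambda$. We also have $\|g_\lambda\|\ge(|b|/6-|a|)\|\phi_1\|$. Together these give
\[
c|\lambda|^2\le\|g_\lambda\|^2\le\lambda^\top A\lambda=\lambda\cdot y .
\]
So $\lambda$ is bounded, and the solution extends to all of $[0,1)$. \qed

\subsection{Local convergence: proof of Proposition~\ref{prop:local}}\label{app:local}
Call $w$ \emph{regular} if $\bar J_w$ is surjective. This holds whenever $G(u)$ is invertible. By \eqref{eq:tangent}, the regular points form an open set, on which $A^{-1}$ is locally bounded uniformly over the gates.

\begin{lem}\label{lem:anchor}
Let $K$ be a compact set of regular points. There are $L_0,\rho_0,C$ with the following property. If $w\in K$ and $|y-F(w)|\le\rho$ with $0<\rho\le\rho_0$, there are $R\in[\rho,L_0\rho]$ and $\bar w$ with $\|\bar w-w\|\le R$ such that, for all gates,
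\[
|y-F(w')+J_{w'}(w'-\bar w)|\le CR^2\qquad\text{whenever }\|w'-\bar w\|\le2R .
\]
\end{lem}
\begin{proof}
By compactness, we may assume that $w$ lies in a small ball around a regular point $w^\circ$. Let $\ell>1$ be a constant to be chosen. One of the $MN+1$ intervals $(\ell^j\rho,\ell^{j+1}\rho]$, $0\le j\le MN$, contains none of the numbers $|u_i\cdot x_n|$. Let $a=\ell^j\rho$ be its left endpoint, and let $Z$ be the set of pairs with $|u_i\cdot x_n|\le a$. If $\rho_0$ is small in terms of $\ell$, then $Z\subset Z(w^\circ)$.

There are finitely many possible sets $Z$. So the orthogonal projection $\tilde w$ of $w$ onto $E_Z$ satisfies $\|\tilde w-w\|\le Ca$ and $|y-F(\tilde w)|\le Ca$. The affine space $\tilde w+E_{Z(w^\circ)}$ is contained in $E_Z$. On its intersection with a fixed ball around $w^\circ$, the map $F$ is a quadratic polynomial, and its differential is uniformly surjective by \eqref{eq:tangent}. The inverse function theorem gives $\bar w\in E_Z$ with $F(\bar w)=y$ and $\|\bar w-w\|\le R:=C_0a$, where $C_0\ge1$ does not depend on $\ell$.

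At $w$, the pre-activations outside $Z$ exceed $\ell R/C_0$ in absolute value. Choose $\ell$ so large that they keep their signs within distance $3R$ of $w$. The pre-activations in $Z$ vanish at $\bar w$. Freezing the gates of $w'$ therefore gives a bilinear map that agrees with $F$ at both $w'$ and $\bar w$. Its Taylor expansion at $w'$ proves the claim, with $L_0=C_0\ell^{MN}$.
\end{proof}

The next lemma allows a moving target, so that it also applies to \eqref{eq:track}.

\begin{lem}\label{lem:half}
Let $K$ be a compact set of regular points. There are $L,T,\delta,\rho_0>0$ with the following property. Let $w_0\in K$, $|y_0-F(w_0)|\le\rho$ with $0<\rho\le\rho_0$, $h\in(0,1]$ and $n=\lceil T/h\rceil$. Consider
\[
w_{k+1}=w_k+hJ_k^\dagger\big(y_{k+1}-F(w_k)\big),
\]
with target vectors satisfying $|y_k-y_0|\le\delta\rho$ for $k\le n$. Then $w_1,\dots,w_n$ are well defined and lie within $L\rho$ of $w_0$. Moreover, $|y_k-F(w_k)|\le\rho/2$ for some $1\le k\le n$.
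\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:anchor} to $(w_0,y_0)$. Put $z_k=w_k-\bar w$ and $p_k=J_k^\dagger(y_{k+1}-F(w_k))$. As long as $\|z_k\|\le2R$, the matrix $A_k^{-1}$ is bounded and
\[
p_k=-J_k^\dagger J_kz_k+\zeta_k,\qquad \|\zeta_k\|\le\zeta:=C(R^2+\delta\rho).
\]
The vector $p_k$ lies in the range of the orthogonal projector $J_k^\dagger J_k$, so $\langle z_k,p_k\rangle=\langle\zeta_k-p_k,p_k\rangle$. Using $h\le1$, we get
\[
\|z_{k+1}\|^2\le\|z_k\|^2-h\|p_k\|^2+2h\zeta\|p_k\|\le\|z_k\|^2-\tfrac h2\|p_k\|^2+2h\zeta^2 .
\]
Given $T$, take $\delta\le1/8$ and $\rho_0$ so small that $2(T+1)\zeta^2\le R^2$. This is possible because $\zeta/R\le C(L_0\rho_0+\delta)$. By induction, $\|z_k\|^2\le2R^2$ for $k\le n$, which gives the first claim with $L=3L_0$. We also obtain $\sum_{k<n}h\|p_k\|^2\le4R^2$. Hence some $1\le k<n$ satisfies
\[
|y_{k+1}-F(w_k)|\le C\|p_k\|\le 2CL_0\rho/\sqrt{T-1}.
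\]
This is at most $\rho/4$ if $T$ was chosen large enough. Finally, $|y_{k+1}-y_k|\le\rho/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $K'$ be a compact neighborhood of $K$ made of regular points, and let $\rho=|y-F(w_0)|>0$. Apply Lemma~\ref{lem:half} on $K'$ repeatedly, with the constant target $y$ and the radii $\rho,\rho/2,\rho/4,\dots$ The total displacement is at most $2L\rho$, so the iterates stay in $K'$ if $\rho_0$ is small, and they converge. Each round takes time at most $T+1$, and the residual during round $j$ is at most $C2^{-j}\rho$.
\end{proof}

\subsection{Global convergence with a moving target: proof of Proposition~\ref{prop:track}}\label{app:track}
With $\Lambda$ as in \eqref{eq:apriori}, define the compact set
\[
K=\{w:\ F(w)=sy\ \text{ and }\ \|w-w_0\|\le\Lambda s\ \text{ for some }s\in[0,1]\}.
\]

\noindent{\bf Regularity of $K$.} The parameters whose pre-activations have prescribed signs in $\{-,0,+\}$ form an open subset of some $E_Z$. On this set $F$ is polynomial, with differential $\bar J_w$. There are finitely many sign patterns, so by Sard's theorem the image $Y_0$ of the non-regular points is a null set. Multiplying $v$ by $s>0$ preserves regularity and multiplies $F$ by $s$, so $Y_0$ is a cone. For $y\notin Y_0\cup\{0\}$, every point of $K$ with $s>0$ is thus regular. The only point with $s=0$ is $w_0$, which is regular because $G(u_0)$ is invertible.

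For the six-point dataset, group the neurons into $\mathcal D$-orbits. As in Appendix~\ref{app:stall}, the iterates stay in the linear space of networks with this orbit structure, and we replace $K$ by its intersection with that space. Suppose that $\Sigma$ were singular at a point of $K$ with $s>0$. All folded neurons would then be parallel, and $f_2/f_1$ would be at least $\sqrt3/2$. But this ratio equals $1/2$. So $G$ is invertible on $K$ by \eqref{eq:compare}.

In both cases, $K$ has a compact neighborhood $K'$ made of regular points.

\smallskip
\noindent{\bf Tracking inside $K'$.} Take the constants of Lemma~\ref{lem:half} for $K'$. Set $n=\lceil T\rceil$, $H=n|y|/\delta$ and $d_k=s_{k+1}-s_k=h(1-h)^k$. Call an index $k$ \emph{good} if $|s_ky-F(w_k)|\le Hd_k$. The index $0$ is good. Let $h$ be so small that $Hh\le\rho_0$ and $(1-h)^n\ge1/2$.

Suppose that $k$ is good and $w_k\in K'$. During the next $n$ steps, the target moves by at most $n|y|d_k=\delta Hd_k$. So Lemma~\ref{lem:half} applies with unit steps and $\rho=Hd_k$. It gives another good index within $n$ steps, and the iterates in between stay within $LHd_k$ of $w_k$. Consequently, as long as the iterates have not left $K'$,
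\begin{equation}\label{eq:tracking}
|s_ky-F(w_k)|\le Cd_k,\qquad w_{k+1}-w_k=d_kJ_k^\top\lambda_k\quad\text{with }|\lambda_k|\le C .
\end{equation}

\noindent{\bf Concluding.} Suppose that the iterates leave $K'$ along a sequence $h\to0$. Interpolate them linearly at the times $s_k$, up to the first exit. By \eqref{eq:tracking} these curves are uniformly Lipschitz. A subsequence converges to a curve $w$ on some interval $[0,s^*]$, such that $F(w(s))=sy$ and $w(s^*)$ is not in the interior of $K'$.

By Lemma~\ref{lem:limit}, $dw/ds$ is almost everywhere the least-norm solution of $\bar J_w\dot w=y$. Velocities that move only $v$ belong to every space $E_Z$. The proof of \eqref{eq:apriori} therefore applies unchanged, and gives $\|w(s)-w_0\|\le\Lambda s$. Thus $w(s^*)\in K$, which is a contradiction.

For small $h$, \eqref{eq:tracking} therefore holds for all $k$. This is the claimed bound, and the iterates converge because $\sum_kd_k=1$. \qed

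\end{document}
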